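# Unbiased Shrinkage Estimation without Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinking the coefficients on control variables can improve the estimate of a randomized treatment effect at no cost in bias. The known finite-sample result of this kind requires Normal controls, Normal noise, and homoscedasticity. I remove all three requirements. With $k\ge3$ controls, a single estimator has the same expectation as least squares and a strictly smaller covariance matrix, for every non-degenerate distribution of the controls and every noise distribution with conditional mean zero and finite, positive variance. The sample size must be at least $3k+3$ and exceed a threshold that depends only on the balance of the treatment. The estimator combines James–Stein shrinkage with an average over placebo assignments. When the number of controls is proportional to the sample size, it also improves asymptotically on the earlier shrinkage estimator within the Normal model.

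## Introduction

An experimenter who adjusts for baseline covariates has to estimate their coefficients, and the error in that step carries over to the treatment effect. Spiess (2017, Theorem 1) shows that part of this cost is avoidable. With exogenous treatment and $k\ge3$ controls, shrinking their coefficients gives an unbiased estimator that dominates ordinary least squares (OLS). His theorem assumes jointly Normal controls and homoscedastic Normal noise. Can OLS still be improved when nothing is known about either distribution? I show that it can, provided the sample is large enough, and that how large it must be does not depend on these distributions or on the coefficients.

Spiess's proof rests on the Normal-theory result of Baranchik (1973). It is closely related to the ancillarity paradox of Brown (1990), in which Normal regressors with known mean make the least-squares intercept inadmissible. Extensions of James and Stein (1961) to other noise distributions, such as Cellier, Fourdrinier, and Robert (1989) and Fathi et al. (2022), concern biased estimators of a whole mean vector, and impose symmetry or regularity on the noise. For experiments, Wu and Gagnon-Bartsch (2018) and Abadie et al. (2025) construct exactly unbiased adjustments without distributional assumptions, but do not establish finite-sample dominance over OLS. Lin (2013) and Kelley and Wager (2026) compare adjustments asymptotically.

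Relative to this work, I make three contributions. First, I prove finite-sample dominance, with no added bias, for noise that may be heteroscedastic, skewed, or heavy-tailed, and for arbitrary controls. The variance falls for every linear combination of the treatment effects. Second, I obtain the same conclusion for fixed controls under a leverage condition. Third, I bound the gain from below, and show that with many controls it exceeds that of Spiess's estimator in his own model.

The price is a condition on the design and the sample size. Spiess assumes only $n\ge m+k+2$ with $m$ treatment variables. I need a balanced treatment and $n\ge\max(n_0,3k+3)$, for a constant $n_0$ that I do not evaluate. His theorem therefore covers some Normal cases that mine does not.

Section 1 states the model. Section 2 constructs the estimator and proves dominance. Section 3 shows that equivariant estimators need three controls, and compares the two shrinkage estimators under Normality.

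## 1. Linear Regression with Unrestricted Noise

The target is $\beta\in\mathbb R^m$ in
$$Y_i=\alpha+X_i'\beta+W_i'\gamma+U_i,\qquad i=1,\dots,n,$$
where $X_i\in\mathbb R^m$ is the treatment and $W_i\in\mathbb R^k$ are controls. Dropping the index stacks the observations.

**Assumption 1.** The pairs $(W_i,U_i)$ are iid and jointly independent of $X$, with $\mathrm E[U_i\mid W_i]=0$ and $0<\mathrm E[U_i^2]<\infty$. The distribution of $W_i$ is not concentrated on an affine hyperplane.

Let $h=I_n-\mathbf 1\mathbf 1'/n$. I call a treatment matrix $x$ *$\kappa$-balanced* if $x'hx$ is invertible and each row of $hx(x'hx)^{-1/2}$ has squared norm at most $\kappa/n$. This implies $m\le\kappa$. A binary treatment is $\kappa$-balanced when neither arm is more than $\kappa$ times as large as the other.

If $(\mathbf 1,X,W)$ is rank deficient, $\hat\beta^{\rm OLS}$ may be defined by any rule that ignores the order of the observations. The new estimator agrees with OLS on such samples. Variance comparisons presume that the variance of OLS is finite.

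Matrix norms are operator norms, except for the Frobenius norm $\|\cdot\|_F$ and the maximal absolute row sum $\|\cdot\|_\infty$. The entrywise product is $\circ$, the $j$th coordinate vector is $\iota_j$, and $\succeq$ is the positive-semidefinite order. The constants $C$ and $n_0$, and those in $O(\cdot)$, depend only on $\kappa$. Their values may increase from line to line.

## 2. Placebo-Centered Shrinkage Estimator

Throughout this section $x$ is $\kappa$-balanced, $k\ge3$, and $n\ge n_0$. Until Section 2.5 I hold the controls fixed at $W=w$, with $(\mathbf 1,w)$ of full rank, and let $X$ be a uniformly random row permutation of $x$.

### 2.1 A canonical form under random assignment

An affine change of the controls affects only $\alpha$ and $\gamma$, so I take $\mathbf 1'w=0$ and $w'w=I_k$. Put
$$H=\mathbf 1\mathbf 1'/n+ww',\quad M=I_n-H,\quad \lambda=\max_iH_{ii},\quad \nu=n-1-k,\quad\omega=\frac{\nu}{n-1}.$$
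I assume that the maximal leverage satisfies $\lambda\le2/5$. Then $\nu\ge3n/5$ and $k\le2\nu/3$.

Let $Q=hX(x'hx)^{-1/2}$ and $\mu=(x'hx)^{1/2}\beta$. For a realization $U=u$,
$$hY=Q\mu+w\theta+\rho,\qquad \theta=\gamma+w'u,\qquad\rho=Mu.$$
Neither $\theta$ nor $\rho$ depends on the assignment. Under full rank, the OLS error in $\mu$ is $L'u=L'\rho$, where $L=MQ(Q'MQ)^{-1}$.

Let $\bar Q$ be an independent copy of $Q$, which I call the *placebo*, and set $R=(Q,\bar Q)\in\mathbb R^{n\times2m}$. I write $\mathrm E_R$ for expectation over $R$ alone. The notation $Z=\mathcal O(t)$ means that $(\mathrm E_R\|Z\|^j)^{1/j}\le C_jt$ for every $j\ge1$, with $C_j$ depending only on $j$ and $\kappa$. By Hölder's inequality, such bounds can be multiplied.

**Lemma 1 (Moments of the assignment).**

*(a) $\mathrm E_RR=0$ and $\mathrm E_R[Ra\tilde a'R']=(a'\tilde a)h/(n-1)$ for $a,\tilde a\in\mathbb R^{2m}$. For a fixed matrix $B$ with $n$ columns, $\|BR\|_F=\mathcal O(\|B\|_F/\sqrt n)$.*

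*(b) Let $z_1,\dots,z_4\in\mathbb R^n$ be orthogonal to $\mathbf 1$, and let $a_1,\dots,a_4\in\mathbb R^{2m}$ have norm at most two. Then*
$$\mathrm E_R\prod_{j=1}^4z_j'Ra_j=O(n^{-2})\sum_iz_{1i}z_{2i}z_{3i}z_{4i}+\sum_{jl|st}\Big(\frac{(a_j'a_l)(a_s'a_t)}{n^2}+O(n^{-3})\Big)(z_j'z_l)(z_s'z_t).$$
*The last sum is over the three pairings of $\{1,2,3,4\}$, and the $O$-coefficients do not depend on the $z_j$.*

*(c) If $K$ is symmetric and $K\mathbf 1=0$, then $\mathrm E_R\big\|R'KR-\frac{\operatorname{tr}K}{n-1}I_{2m}\big\|_F^2\le C\|K\|_F^2/n^2$.*

*Proof.* (a) The first two moments follow from exchangeability, $\mathbf 1'Q=0$, and $Q'Q=I_m$. The entries of a column $q$ of $\pm R$ are a random permutation of fixed numbers, and so are negatively associated (Joag-Dev and Proschan, 1983). In particular, $\mathrm E\prod_if_i(q_i)\le\prod_i\mathrm Ef_i(q_i)$ for non-negative, non-decreasing $f_i$. With Hoeffding's lemma, this gives $\mathrm E\exp(z'q)\le\exp(\kappa\|z\|^2/(2n))$ whenever $z$ has non-negative entries. Splitting a general $z$ into positive and negative parts gives $z'q=\mathcal O(\|z\|/\sqrt n)$. Now apply Minkowski's inequality to the sum of the squared entries of $BR$.

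(b) The rows $R_i$ are exchangeable. Hence $\mathrm E_R\prod_jR_{i_j}'a_j$ depends only on the pattern of ties among $i_1,\dots,i_4$, and each of these fifteen moments is $O(n^{-2})$. By inclusion–exclusion, the left side is a sum over partitions of $\{1,2,3,4\}$, in which each partition contributes a coefficient times $\prod_{\text{blocks }B}\sum_i\prod_{j\in B}z_{ji}$. Each coefficient is a fixed integer combination of the fifteen moments. Partitions containing a singleton contribute zero, which leaves the one-block partition and the pairings.

Suppose the at most four rows of $Q$, and those of $\bar Q$, were drawn with replacement. This changes their joint law by at most $12/n$ in total variation, and so changes each moment by $O(n^{-3})$. The rows are then iid with mean zero and covariance $I_{2m}/n$, in which case the coefficient of a pairing is the product of the two covariances.

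(c) Expand $K$ in its eigenvectors and apply (b). The second moment of entry $(j,l)$ of $R'KR$ is
$$\big(1_{j=l}\,n^{-2}+O(n^{-3})\big)(\operatorname{tr}K)^2+O(\|K\|_F^2/n^2).$$
Subtract the squared mean $1_{j=l}(\operatorname{tr}K)^2/(n-1)^2$ and use $(\operatorname{tr}K)^2\le n\|K\|_F^2$. ∎

### 2.2 The estimator

OLS estimates $\mu$ by $Q'(Y-w\hat\gamma^{\rm OLS})$. Subtracting a shrinkage term $g$ from $\hat\gamma^{\rm OLS}$ therefore adds $(w'Q)'g$ to the estimate. Without Normality, two difficulties arise. The added term need not have mean zero. Its covariance with OLS can also contain terms of order $1/\|\gamma\|$, which for large $\gamma$ outweigh a gain of order $1/\|\gamma\|^2$. Below, the placebo removes the bias. Small adjustments to the variance estimate and to the imbalance $w'Q$ cancel the terms of order $1/\|\gamma\|$.

*Placebo regression.* Let $\Gamma=R'MR$, and define the event
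$$\mathcal E=\Big\{\|\Gamma-\omega I_{2m}\|\le n^{-1/4},\ \ \max_i\|(MR)_i\|\le n^{-5/12}\Big\}.$$
On $\mathcal E$, regress $Y$ on $(\mathbf 1,Q,\bar Q,w)$. With the projection $P=MR\Gamma^{-1}R'M$, the coefficient on $w$ and the residual are
$$\hat\theta=\theta-w'R\Gamma^{-1}R'\rho,\qquad e=(M-P)u.\tag{1}$$

*Variance estimate.* Write $\tilde M=M-P$, let $\operatorname{dg}P\in\mathbb R^n$ be the diagonal of $P$, and set
$$d=(\tilde M\circ\tilde M)^{-1}\operatorname{dg}P,\qquad\hat S=\frac1\nu\sum_i(1+d_i)e_i^2.$$
Inverting the entrywise square of a residual projection goes back to Hartley, Rao, and Kiefer (1969); see also Cattaneo, Jansson, and Newey (2018).

*Imbalance.* Define $A\in\mathbb R^{k\times m}$, a perturbation of $w'(Q-\bar Q)$, by $\operatorname{vec}A=v'\operatorname{vec}(Q-\bar Q)$, where
$$v=(I_m\otimes H+N')^{-1}(I_m\otimes w),\qquad N=\nu\,\mathrm E_R\big[1_{\mathcal E}\operatorname{vec}(Q-\bar Q)\operatorname{vec}(L)'\big].$$

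*Shrinkage.* I use a function of the form introduced by Stein (1956),
$$g(z,s)=\frac{sz}{bs+\|z\|^2},\qquad b=\frac{k^2}{\nu}+\frac{k}{\sqrt n},$$
with $0/0=0$. Note that $b\le k\le\nu$. For $0<p\le2(k-2)$, the estimator is
$$\hat\beta=\hat\beta^{\rm OLS}+\frac p\omega(x'hx)^{-1/2}\varphi,\qquad\varphi=\mathrm E\big[1_{\mathcal E}A'g(\hat\theta,\hat S)\,\big|\,Y,Q\big].\tag{2}$$
Both $N$ and $\varphi$ are finite averages over permutations, so $\hat\beta$ is a non-randomized function of the data.

**Lemma 2 (Properties of the construction).** *The estimator is well defined, and:*

*(a) $\mathrm P(\mathcal E^c)\le Cn^{-1/2}$.*

*(b) $\|(M\circ M)^{-1}\|_\infty\le20$. On $\mathcal E$, both $\max_iP_{ii}$ and $\|d\|_\infty$ are at most $Cn^{-5/6}$, and $\nu\hat S$ is a non-negative quadratic form in $u$ in which $u_i^2$ has coefficient $M_{ii}$.*

*(c) $\|v-I_m\otimes w\|\le Cn^{-1/4}$ and $\mathrm E_R[1_{\mathcal E}\operatorname{vec}(A)\operatorname{vec}(L)']=0$.*

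*(d) $\mathrm E_R\varphi=0$ for every $u$ and every $(\alpha,\beta,\gamma)$.*

*Proof.* (a) For the condition on $\Gamma$, use Lemma 1(c) with $K=M$ and Chebyshev's inequality. For the rows, use eighteenth moments of $(MR)_i=\mathcal O(n^{-1/2})$ and a union bound.

(b) On $\mathcal E$ we have $P_{ii}\le Cn^{-5/6}$, so $\tilde M_{ii}\ge0.55$. As $\tilde M$ is a projection,
$$\tilde M_{ii}^2-\sum_{j\ne i}\tilde M_{ij}^2=\tilde M_{ii}(2\tilde M_{ii}-1)\ge1/20.$$
Diagonal dominance gives $\|(\tilde M\circ\tilde M)^{-1}\|_\infty\le20$, and the same argument applies to $M$. This bounds $d$ and shows that $1+d_i>0$. The coefficient of $u_i^2$ in $\nu\hat S$ is $\tilde M_{ii}+\sum_j\tilde M_{ij}^2d_j=\tilde M_{ii}+P_{ii}=M_{ii}$.

(c) If $L$ is replaced by $MQ/\omega$ and the indicator is dropped, $N$ becomes $I_m\otimes M$ by Lemma 1(a). Evaluate $N$ between two unit vectors. The two linear forms in the expectation are each $\mathcal O(n^{-1/2})$. The replacement costs $O(n^{-1/4})$, since $\|(Q'MQ)^{-1}-I_m/\omega\|\le Cn^{-1/4}$ on $\mathcal E$. Dropping the indicator costs $O(n^{-1/4})$ by (a) and Cauchy–Schwarz. Thus $\|N-I_m\otimes M\|\le Cn^{-1/4}$, so $v$ exists and obeys the stated bound.

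Next, $ML=L$ implies $(I_m\otimes M)N'=N'$. Multiplying $(I_m\otimes H+N')v=I_m\otimes w$ by $I_m\otimes M$ gives $N'v=0$, which is the second claim.

(d) Hold $u$ fixed and exchange $Q$ with $\bar Q$. By (1), this leaves $\mathcal E$, $\hat\theta$, and $\hat S$ unchanged. It reverses the sign of $A$ and preserves the law of $R$. ∎

Part (d) uses the principle that an antisymmetric function of an exchangeable pair has mean zero (Stein, 1986). It needs no assumption on the distribution of the noise.

### 2.3 Loss for fixed noise

By (1), the same chance correlation $Q'\rho$ drives both the OLS error and $\hat\theta-\theta$. Randomization can therefore produce the divergence term that Normal theory obtains from integration by parts. To state this, fix a unit vector $\ell\in\mathbb R^m$ and put
$$S=\frac{\|\rho\|^2}\nu,\quad D=bS+\|\theta\|^2,\quad f=\frac{\|\theta\|^2\theta}{D^2},\quad\xi=\ell'L'u,\quad c(u)=\mathrm E_R[1_{\mathcal E}\hat S\,\xi A\ell].$$
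If $\rho=0$, then $\varphi$ and $c(u)$ vanish, and I read $S^2/D$ and $f'c(u)$ as zero. Whenever $\varphi\neq0$, the design has full rank and $\xi$ is the OLS error in $\ell'\mu$.

**Lemma 3 (Loss under randomization).** *For every $u$ and $\gamma$,*
$$\mathrm E_R[\xi\,\ell'\varphi]\le-\big(k-2-C(kn^{-1/4}+\lambda)\big)\frac{S^2}{n\omega D}+f'c(u),\tag{3}$$
$$\mathrm E_R[(\ell'\varphi)^2]\le(1+Cn^{-1/8})\frac{S^2}{nD}.\tag{4}$$
*Each coordinate of $c$ is a homogeneous cubic polynomial with no terms $u_i^3$, and*
$$\|c(u)\|\le C(\sqrt\lambda+n^{-1/4})\,\|\rho\|^3/n^3.\tag{5}$$

*Proof.* The claims are homogeneous in $(\gamma,u)$, so take $S=1$, that is, $\|\rho\|^2=\nu$. Expansions stated on $\mathcal E$ are understood to be multiplied by $1_{\mathcal E}$.

*Step 1: leading terms.* Let $a=(\ell',0')'$ and $\tilde a=(\ell',-\ell')'$, and define
$$\xi_0=\rho'Ra/\omega,\qquad A_0=w'R\tilde a,\qquad\Delta_0=-w'RR'\rho/\omega.$$
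By Lemma 1(a), $\xi_0=\mathcal O(1)$, while $A_0$ and $\Delta_0$ are $\mathcal O(\sqrt{k/n})$. Write $\Delta=\hat\theta-\theta$. On $\mathcal E$, the bound on $\Gamma$ and Lemma 2(c) give
$$\xi-\xi_0=\mathcal O(n^{-1/4}),\qquad A\ell-A_0=\mathcal O(n^{-1/4}\sqrt{k/n}),\qquad\Delta-\Delta_0=\mathcal O(n^{-1/4}\sqrt{k/n}).\tag{6}$$
For a fixed $z\in\mathbb R^k$, the same lemmas give
$$z'A_0=\mathcal O(\|z\|n^{-1/2}),\qquad z'(A\ell-A_0)=\mathcal O(\|z\|n^{-3/4}).\tag{7}$$

*Step 2: the variance estimate.* Let $\delta=\hat S-1$ and $d^0=(M\circ M)^{-1}\operatorname{dg}P$. On $\mathcal E$,
$$\nu\delta=-\|P\rho\|^2+\sum_id_i(e_i^2-\rho_i^2)+\sum_i(d_i-d_i^0)\rho_i^2+\sum_id^0_i\rho_i^2.$$
The first term is $-\|R'\rho\|^2/\omega+\mathcal O(n^{-1/4})$. The second is at most $2\|d\|_\infty\|P\rho\|\|\rho\|=\mathcal O(n^{-1/3})$ in absolute value.

For the third term, note that $(M\circ M)(d-d^0)=(P\circ(M+\tilde M))d$. By Cauchy–Schwarz, row $i$ of $P\circ(M+\tilde M)$ has absolute sum at most $2\sqrt{P_{ii}}$. Lemma 2(b) then gives $\|d-d^0\|_\infty\le Cn^{-5/4}$, so this term is $O(n^{-1/4})$.

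The fourth term is $\sum_it_iP_{ii}$, where $t=(M\circ M)^{-1}(\rho\circ\rho)$ is non-random and $\sum_i|t_i|\le20\nu$. Moreover $P_{ii}=\|(MR)_i\|^2/\omega+\mathcal O(n^{-5/4})$. Altogether, on $\mathcal E$,
$$\delta=\delta_0+\mathcal O(n^{-5/4}),\qquad\delta_0=\frac1{\nu\omega}\Big(\sum_it_i\|(MR)_i\|^2-\|R'\rho\|^2\Big)=\mathcal O(1/n).\tag{8}$$

*Step 3: expansion of $g$.* At $(\theta,1)$, the function $g$ has value $\theta/D$, derivative $f$ in $s$, and derivative $J=I_k/D-2\theta\theta'/D^2$ in $z$. These satisfy
$$\|\theta/D\|\le D^{-1/2},\quad\|f\|\le D^{-1/2},\quad\|J\|\le1/D,\quad(k-2)/D\le\operatorname{tr}J\le k/D.$$
I claim that for all $\Delta$ and all $\delta\ge-1$, with $\zeta=\|\Delta\|/\sqrt b+|\delta|$,
$$\|g(\theta+\Delta,1+\delta)-\theta/D-J\Delta-\delta f\|\le C\sqrt b\,(\zeta^2+\zeta^3)/D.\tag{9}$$
Rescaling $z$ by $\sqrt b$ reduces the claim to $b=1$. With $F=s+\|z\|^2$, the second derivatives of $g$ in $(z,z)$, $(z,s)$, and $(s,s)$ have norms at most $CsF^{-3/2}$, $C/F$, and $CF^{-3/2}$, whatever the dimension.

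If $\zeta\le\max(1,\|\theta\|)/2$, then $F\ge D/8\ge1/8$ and $s\le1+\zeta$ along the segment between the two points, and Taylor's theorem gives (9). Otherwise $D\le8\zeta^2$, and each of the four terms on the left has norm at most $C\zeta\le8C\zeta^3/D$. This proves the claim.

For the random $\Delta$ and $\delta$ above, $\zeta=\mathcal O(\sqrt{k/(nb)})$, because $b\le k$. Also $k/(nb)\le n^{-1/2}$. Hence (6) and (9) give, on $\mathcal E$,
$$g(\hat\theta,\hat S)=\theta/D+J\Delta_0+\delta f+\mathcal O\big(n^{-1/4}\sqrt{k/n}/D\big).\tag{10}$$

*Step 4: proof of (3).* Multiply (10) by $1_{\mathcal E}\xi(A\ell)'$ and take expectations. Lemma 2(c) gives $\mathrm E_R[1_{\mathcal E}\xi A\ell]=0$. The term $\theta/D$ thus contributes exactly zero, and $\delta f$ contributes exactly $f'c(u)$. Using (6), and dropping the indicator by Lemma 2(a) and Cauchy–Schwarz,
$$\mathrm E_R[\xi\,\ell'\varphi]=\mathrm E_R[\xi_0A_0'J\Delta_0]+f'c(u)+O\big(n^{-1/4}k/(nD)\big).$$
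Write $K=wJw'=\sum_{l=1}^kJ_lz_lz_l'$, with orthonormal $z_l$ in the span of $w$ and $|J_l|\le1/D$. Since $z_l'\rho=0$ and $a'\tilde a=1$, Lemma 1(b) gives
$$\begin{aligned}\mathrm E_R[\xi_0A_0'J\Delta_0]&=-\frac1{\omega^2}\sum_lJ_l\sum_{j=1}^{2m}\mathrm E_R\big[(\rho'Ra)(z_l'R\tilde a)(z_l'R\iota_j)(\rho'R\iota_j)\big]\\&=-\frac1{\omega^2}\sum_lJ_l\Big(\frac\nu{n^2}+O(n^{-2})+O(n^{-2})\sum_i\rho_i^2z_{li}^2\Big).\end{aligned}$$
As $\sum_lz_{li}^2\le\lambda$, this equals $-\operatorname{tr}J/(n\omega)+O((k/n+\lambda)/(nD))$. The lower bound on $\operatorname{tr}J$ yields (3).

*Step 5: proof of (4).* Let $\epsilon=(nD)^{-1/2}$. The choice of $b$ ensures that
$$nD\ge k^2+k\sqrt n\ge\max(k^2,\,k^{3/2}n^{1/4}),$$
so $k/(nD)\le\epsilon$. Both $A_0'\theta/D$ and $A_0'J\Delta_0$ are therefore $\mathcal O(\epsilon)$. By (6)–(8), (10), and $\mathrm P(\mathcal E^c)^{1/4}\le Cn^{-1/8}$,
$$1_{\mathcal E}(A\ell)'g(\hat\theta,\hat S)=A_0'\theta/D-\omega^{-1}\tilde a'(R'KR)R'\rho\tag{11}$$
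up to an error with $L^2$ norm at most $Cn^{-1/8}\epsilon$.

The matrix $Z=R'KR-\frac{\operatorname{tr}J}{n-1}I_{2m}$ is $\mathcal O(k/(nD))$. By Lemma 1(c), its $L^2$ norm is at most $C\sqrt k/(nD)$. Hence
$$\mathrm E_R[\|Z\|^2\|R'\rho\|^2]\le(\mathrm E_R\|Z\|^2)^{1/2}(\mathrm E_R[\|Z\|^2\|R'\rho\|^4])^{1/2}\le\frac{Ck^{3/2}}{(nD)^2}\le Cn^{-1/4}\epsilon^2.$$
To the same accuracy, then, (11) equals $y'R\tilde a$ with $y=w\theta/D-(\operatorname{tr}J/\nu)\rho$. Averaging over $\bar Q$ turns this into $y'Q\ell$ and does not increase the $L^2$ norm of the error. Finally, $\mathrm E_R[(y'Q\ell)^2]=\|y\|^2/(n-1)$ and
$$\|y\|^2\le\frac{\|\theta\|^2+k^2/\nu}{D^2}\le\frac1D.$$
This proves (4).

*Step 6: the cubic term.* Since $\hat S$ is quadratic and $\xi$ is linear in $u$, the function $c$ is cubic. The coefficient of $u_i^3$ is $c(\iota_i)$. At $u=\iota_i$, Lemma 2(b) shows that $\hat S=M_{ii}/\nu$ does not depend on $R$. Lemma 2(c) then gives $c(\iota_i)=0$.

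Return to $S=1$. For a unit vector $z\in\mathbb R^k$, (6)–(8) and Lemma 2(a) give
$$z'c(u)=\mathrm E_R[1_{\mathcal E}\delta\,\xi\,z'A\ell]=\mathrm E_R[\delta_0\xi_0\,(wz)'R\tilde a]+O(n^{-7/4}).$$
By (8), the last expectation is a combination of fourth moments of the form in Lemma 1(b). In each, one vector is $wz$, and the other three are $\rho$ or columns of $M$. All pairing terms vanish because $Mw=0$. The entries of $wz$ are at most $\sqrt\lambda$ in absolute value, so the expectation is bounded in absolute value by
$$C\nu^{-1}n^{-2}\sqrt\lambda\,\|\rho\|\Big(\sum_i|t_i|+\|\rho\|^2\Big)\le C\sqrt\lambda\,n^{-3/2}.$$
Since $\|\rho\|^3=\nu^{3/2}$, (5) follows. ∎

### 2.4 From fixed to random noise

For fixed $u$, the term $f'c(u)$ in (3) can be of order $1/\|\gamma\|$. Because $c$ has no terms $u_i^3$, each of its monomials is linear in some coordinate of $u$. The next lemma shows that this is enough to control its expectation with second moments alone. The proof adapts standard decoupling and symmetrization arguments (de la Peña and Giné, 1999).

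**Lemma 4 (Averaging the cubic term).** *Let $U_1,\dots,U_n$ be independent, with mean zero and finite variance. Let $c:\mathbb R^n\to\mathbb R^k$ be a homogeneous cubic polynomial with no terms $u_i^3$ and with $\|c(u)\|\le\eta\|Mu\|^3$. Then for every $\gamma$, with $f$, $\rho$, and $D$ evaluated at $U$,*
$$|\mathrm E[f'c(U)]|\le C\eta\,\mathrm E[\|\rho\|^4/D].$$

*Proof.* Take $\eta=1$ and write
$$t=\|\gamma\|,\qquad G=\frac{\|\rho\|^4}D,\qquad\Psi=\frac{\|u\|^4}{t^2+\|u\|^2}.$$
Both $G$ and $\Psi$ are bounded by multiples of $\|u\|^2$, so they are integrable. The lemma follows from (12)–(14) below.

*Step 1.* For every $u$,
$$\Big|f'c(u)-\frac{\gamma'c(u)}{t^2+\|u\|^2}\Big|\le C(G+\Psi).\tag{12}$$
The case $u=0$ is trivial. If $0<\|u\|\le t/2$, then $\|\theta-\gamma\|\le\|u\|$ and $\|\theta\|\ge t/2$. Using $bS\le\|u\|^2$,
$$\Big\|f-\frac\theta{\|\theta\|^2}\Big\|\le\frac{2\|u\|^2}{\|\theta\|^3},\qquad\Big\|\frac\theta{\|\theta\|^2}-\frac\gamma{t^2}\Big\|=\frac{\|\theta-\gamma\|}{t\|\theta\|},\qquad\Big\|\frac\gamma{t^2}-\frac\gamma{t^2+\|u\|^2}\Big\|\le\frac{\|u\|^2}{t^3}.$$
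The left side of (12) is thus at most $C\|u\|^4/t^2\le C\Psi$.

If $\|u\|>t/2$, then $\|u\|^2\le5\Psi$. The first term in (12) is at most $\|\rho\|\sqrt G\le(\|u\|^2+G)/2$ in absolute value, and the second is at most $\|u\|^2/2$.

*Step 2.* Next,
$$\Big|\mathrm E\frac{\gamma'c(U)}{t^2+\|U\|^2}\Big|\le C\,\mathrm E\Psi.\tag{13}$$
We may assume $t>0$. Let $T$ be the symmetric trilinear form with $T(u,u,u)=\gamma'c(u)$. By polarization, $|T(y,z,z)|\le Ct\|y\|\|z\|^2$.

Split $U=y+z$ by assigning each coordinate independently to $y$ with probability $2/3$, and otherwise to $z$. Average $T(y,z,z)$ over the split. A monomial with three distinct indices is multiplied by $\frac23\cdot\frac13\cdot\frac13=\frac2{27}$. For a monomial $U_iU_j^2$, only one of its three orderings can survive, and it does so with probability $\frac23\cdot\frac13$. It too is multiplied by $\frac2{27}$. There are no other monomials, so the average is $\frac2{27}\gamma'c(U)$.

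Given the split, $y$ has mean zero and is independent of $z$. Hence the integrable variable $T(y,z,z)/(t^2+\|z\|^2)$ has mean zero. Subtracting it bounds the left side of (13) by
$$\frac{27}2\,\mathrm E\frac{|T(y,z,z)|\,\|y\|^2}{(t^2+\|U\|^2)(t^2+\|z\|^2)}\le C\,\mathrm E\frac{\|y\|^3\|z\|}{t^2+\|U\|^2}\le C\,\mathrm E\Psi.$$

*Step 3.* Finally,
$$\mathrm E\Psi\le C\,\mathrm EG.\tag{14}$$
The function $\chi(s)=s^2/(t^2+s)$ is convex and increasing on $[0,\infty)$. So $\Phi(u)=\chi(\|Mu\|^2)$ is convex and even.

For a sign vector $\varepsilon$, write $\varepsilon\circ U=U^+-U^-$, where $U^\pm$ keeps the coordinates with $\varepsilon_i=\pm1$ and sets the others to zero. Conditional Jensen gives $\mathrm E\Phi(U^\pm)\le\mathrm E\Phi(U)$, and therefore $\mathrm E\Phi(\varepsilon\circ U/2)\le\mathrm E\Phi(U)$. Average over uniform signs and apply Jensen's inequality to $\chi$:
$$\mathrm E\Phi(U)\ge\mathrm E\,\chi\Big(\tfrac14\sum_iM_{ii}U_i^2\Big)\ge\mathrm E\,\chi(\|U\|^2/8)\ge\mathrm E\Psi/64.$$
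In the other direction, $\Phi(u)\le\|\rho\|^2\|u\|^2/(t^2+\|u\|^2)$ and $D\le2(t^2+\|u\|^2)$, so $\Phi^2\le2\Psi G$. Cauchy–Schwarz gives $(\mathrm E\Psi/64)^2\le2\,\mathrm E\Psi\,\mathrm EG$, which proves (14). ∎

**Proposition 1 (Variance reduction for fixed controls).** *Let $\lambda\le2/5$, and let $X$ be a uniformly random row permutation of $x$. Let $U_1,\dots,U_n$ be mutually independent and independent of $X$, with mean zero and finite variance. They need not be identically distributed. Then $\mathrm E\hat\beta=\mathrm E\hat\beta^{\rm OLS}$ and*
$$\mathrm{Var}(\hat\beta^{\rm OLS})-\mathrm{Var}(\hat\beta)\succeq\frac{p}{n\omega^2}\Big(2(k-2)-p-C\big(kn^{-1/8}+\sqrt\lambda\big)\Big)\,\mathrm E\Big[\frac{S^2}D\Big](x'hx)^{-1}.$$

*Proof.* The means agree by Lemma 2(d). The reduction in variance for $\ell'\mu$ is therefore
$$-\frac{2p}\omega\mathrm E[\xi\,\ell'\varphi]-\frac{p^2}{\omega^2}\mathrm E[(\ell'\varphi)^2].$$
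Insert (3) and (4), and use $p\le2k$. By (5) and Lemma 4,
$$|\mathrm E[f'c(U)]|\le C(\sqrt\lambda+n^{-1/4})\,\mathrm E[S^2/D]/n.$$
The resulting bound holds for every unit vector $\ell$, which gives the matrix inequality. ∎

### 2.5 Arbitrary controls

I now return to Assumption 1 and condition on $X=x$. Leverage is observed, so the estimator can check the condition that it needs. Let $\mathcal W$ be the event that $(\mathbf 1,W)$ has full rank and
$$\lambda\le\min(2/5,\;k^2n^{-1/4}).$$
Define $\hat\beta$ by (2) on $\mathcal W$, and set $\hat\beta=\hat\beta^{\rm OLS}$ otherwise.

**Theorem 1 (Distribution-free inadmissibility of OLS).** *For every $\kappa$ there are constants $n_0$ and $C$ with the following property. Let $k\ge3$, $n\ge\max(n_0,3k+3)$, and $0<p\le2(k-2)$, and let $x$ be $\kappa$-balanced. Take any $(\alpha,\beta,\gamma)$ and any distribution satisfying Assumption 1 under which OLS has finite variance given $X=x$. Then*
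$$\mathrm E[\hat\beta\mid X{=}x]=\mathrm E[\hat\beta^{\rm OLS}\mid X{=}x],$$
*and this mean is $\beta$ if $(\mathbf 1,x,W)$ has full rank almost surely. Moreover,*
$$\mathrm{Var}(\hat\beta^{\rm OLS}\mid X{=}x)-\mathrm{Var}(\hat\beta\mid X{=}x)\succeq\frac{p\big(2(k-2)-p-Ckn^{-1/8}\big)}{n\omega^2}\,\mathrm E\Big[1_{\mathcal W}\frac{S^2}D\Big](x'hx)^{-1}.$$
*The expectation on the right is strictly positive, and for $p=k-2$ the right side is positive definite.*

*Proof.* Both estimators are unchanged when the rows of $(Y,X,W)$ are permuted together. They also do not depend on the orthonormal basis $w$ chosen for the centered controls. The rows of $(W,U)$ are exchangeable. So the joint law of the two estimators given $X=x$ is the same as when $X$ is a uniformly random row permutation of $x$, independent of $(W,U)$.

In that experiment, condition on $W$. The $U_i$ are then independent with mean zero and finite variance. On $\mathcal W$, Proposition 1 applies with $\sqrt\lambda\le kn^{-1/8}$. Off $\mathcal W$, the estimators coincide. Since $\|g(z,s)\|\le\sqrt{s/(4b)}$, the correction is bounded by a multiple of $\|U\|$ uniformly in $W$. We may therefore integrate the conditional first and second moments over $W$, which gives both displays. Under full rank, OLS is unbiased because $\mathrm E[U\mid X,W]=0$.

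It remains to prove positivity. Let $V\subset\mathbb R^k$ be the set on which $\mathrm{Var}(U_i\mid W_i)>0$. It has positive probability. Choose $z_0$ in the support of the law of $W_i$ restricted to $V$. By Assumption 1, there are support points $z_1,\dots,z_k$ of $W_i$ such that $z_0,\dots,z_k$ are affinely independent.

Consider a control matrix made up of these points, with first row $z_0$ and each point repeated at least $\lfloor n/(k+1)\rfloor$ times. Together with the intercept it spans the $k+1$ group indicators, so
$$\lambda\le\frac1{\lfloor n/(k+1)\rfloor}\le\min\Big(\frac13,\frac{2(k+1)}n\Big)<\min\Big(\frac25,k^2n^{-1/4}\Big).$$
By continuity, a neighborhood of this matrix lies in $\mathcal W$. Hence $\mathcal W\cap\{W_1\in V\}$ has positive probability. On that event $\mathrm E[S\mid W]\ge M_{11}\mathrm{Var}(U_1\mid W_1)/\nu>0$, so $\mathrm E[1_{\mathcal W}S^2/D]>0$.

Finally, $k\le3(k-2)$. At $p=k-2$ the leading factor is thus positive once $n_0$ is large enough that $3Cn_0^{-1/8}<1$. ∎

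For homoscedastic noise, the gain has a simple lower bound. It compares the cost $r_n$ of estimating the control coefficients with the cost $\tau$ of omitting the controls.

**Corollary 1 (Size of the gain).** *In Theorem 1, let $p=k-2$. Suppose that $\mathrm{Var}(U_i\mid W_i)=\sigma^2$ and that $\tau=\mathrm{Var}(W_i'\gamma)$ is finite. With $r_n=\sigma^2k/(n-1-k)$,*
$$\mathrm{Var}(\hat\beta^{\rm OLS}\mid X{=}x)-\mathrm{Var}(\hat\beta\mid X{=}x)\succeq(1-Cn^{-1/8})\,\mathrm P(\mathcal W)^2\Big(1-\frac2k\Big)^2\frac{r_n^2}{r_n+\tau}(x'hx)^{-1}.$$

*Proof.* In the original coordinates, on $\mathcal W$, we have $\mathrm E[S\mid W]=\sigma^2$ and $\mathrm E[D\mid W]=(b+k)\sigma^2+\|hW\gamma\|^2$. By Cauchy–Schwarz,
$$\mathrm E\Big[1_{\mathcal W}\frac{S^2}D\Big]\ge\frac{(\mathrm E[1_{\mathcal W}S])^2}{\mathrm E[1_{\mathcal W}D]}\ge\frac{\mathrm P(\mathcal W)^2\sigma^4}{(b+k)\sigma^2+(n-1)\tau}.$$
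Now use $(b+k)\sigma^2\le(1+n^{-1/2})(n-1)r_n$ in Theorem 1. ∎

## 3. Invariance and the Normal Benchmark

This section works in the model of Spiess (2017), where $W_i$ is Normal with covariance $\Sigma$ and $U_i\sim\mathcal N(0,\sigma^2)$ is independent of $W_i$. The risk of an estimator $\tilde\beta$ is $\mathrm E[(\tilde\beta-\beta)'x'hx(\tilde\beta-\beta)\mid X{=}x]$.

### 3.1 Why three controls are needed

Call an estimator *equivariant* if adding $\mathbf 1a_0+xa_1$ to $Y$ adds $a_1$ to the estimate. OLS is equivariant, and so is $\hat\beta$, because such a shift changes neither $\hat\theta$ nor $\hat S$. For equivariant estimators, the condition $k\ge3$ in Theorem 1 cannot be relaxed. This is the two-dimensional admissibility phenomenon of Stein (1956), and I include a short proof by the method of Blyth (1951).

**Proposition 2 (No equivariant improvement with one or two controls).** *In the Normal model, let $k\in\{1,2\}$ and $n\ge m+7$. An equivariant estimator whose risk is at most that of OLS for every $\gamma$ equals OLS almost surely.*

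*Proof.* Take $\sigma=1$, and let $M_x$ be the residual projection for $(\mathbf 1,x)$. The difference $\phi$ between the two estimators of $\mu$ is a function of $(M_xY,W)$. Its second moment is bounded in $\gamma$, since both risks are.

The OLS error is $Q'U-B'W'M_xU$, where $B=(W'M_xW)^{-1}W'Q$. Given $W$, the vector $Q'U$ is independent of $M_xY$, and $W'M_xU$ is the score of $M_xY$ for $\gamma$. Also $\mathrm E\|B\|^2<\infty$, because $W'Q$ is Normal and independent of $W'M_xW$, which is Wishart with at least $k+4$ degrees of freedom.

Let $\psi$ be a smooth, compactly supported function of $\gamma$. Integrate the risk difference against $\psi^2$, and integrate the score term by parts:
$$0\ge\int\big(\psi^2\,\mathrm E_\gamma\|\phi\|^2+4\psi\,\nabla\psi'\,\mathrm E_\gamma[B\phi]\big)\,d\gamma\ge\frac12\int\psi^2\,\mathrm E_\gamma\|\phi\|^2\,d\gamma-8\,\mathrm E\|B\|^2\int\|\nabla\psi\|^2\,d\gamma.$$
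In one or two dimensions, $\psi$ can equal one on the unit ball while $\int\|\nabla\psi\|^2$ is arbitrarily small. Hence $\mathrm E_\gamma\|\phi\|^2=0$ for some $\gamma$. By mutual absolute continuity, the same holds for all $\gamma$. ∎

### 3.2 Comparison with Normal-theory shrinkage

Spiess's estimator is $\hat\beta^{\rm S}=(x'hx)^{-1}x'h(Y-W\hat\gamma)$ with $\hat\gamma=(1-p_n\,\mathrm{SSR}/\mathrm{ESS})\hat\gamma^{\rm OLS}$. Here SSR is the residual sum of squares, and ESS is the sum of squares explained by $W$ after partialling out $(\mathbf 1,x)$. The James–Stein choice of the constant is $p_n=(k-2)/(n-m-k+1)$.

Dicker (2011) showed that this form of shrinkage, due to Baranchik, is asymptotically suboptimal for prediction when $k$ is proportional to $n$. The constants $b$ and $\omega$ in (2) correct for this, so the robustness of $\hat\beta$ has no asymptotic cost in that regime.

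**Proposition 3 (Many controls).** *In the Normal model, let $k/n\to\pi\in(0,1/3)$ with $m$, $\kappa$, $\sigma^2$, and $\tau=\gamma'\Sigma\gamma$ fixed. Let $p=k-2$ and $p_n\to\bar p$. Put $r=\sigma^2\pi/(1-\pi)$ and $F=\bar p(1-\pi)\sigma^2/(\pi\sigma^2+\tau)$. Then*
$$\limsup\frac{\mathrm{risk}(\hat\beta)}m\le\sigma^2+\frac{r\tau}{r+\tau},$$
$$\liminf\frac{\mathrm{risk}(\hat\beta^{\rm S})}m\ge\sigma^2+\frac{r\tau}{r+\tau}+(r+\tau)\Big(F-\frac r{r+\tau}\Big)^2.$$
*For any $\bar p$, the last term vanishes at no more than one value of $\tau$. For the James–Stein choice it is positive at every $\tau>0$.*

*Proof.* By Spiess (2017, Lemma 1), the risks of OLS and of $\hat\beta^{\rm S}$ equal $m\sigma^2+m\,\mathrm E[(\hat\gamma-\gamma)'\Sigma(\hat\gamma-\gamma)]$, for their respective estimates of $\gamma$. For OLS, the quadratic form is distributed as $\sigma^2\chi^2_k/\chi^2_{n-m-k}$, with independent numerator and denominator. It tends to $r$ in probability and in mean.

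Each leverage is distributed as $1/n+(1-1/n)\,\mathrm{Beta}(k/2,\nu/2)$, whose fourth central moment is $O(n^{-2})$. A union bound gives $\lambda\to\pi$ in probability, so $\mathrm P(\mathcal W)\to1$. The first claim now follows from Corollary 1.

For the second claim, $\mathrm{SSR}/n\to(1-\pi)\sigma^2$ and $(\mathrm{SSR}+\mathrm{ESS})/n\to\sigma^2+\tau$ in probability. Thus $p_n\mathrm{SSR}/\mathrm{ESS}\to F$. Also $\gamma'\Sigma(\hat\gamma^{\rm OLS}-\gamma)$ has mean zero and variance $\sigma^2\tau/(n-m-k-2)$. The quadratic form for $\hat\beta^{\rm S}$ therefore tends in probability to $(1-F)^2r+F^2\tau$. Apply Fatou's lemma and complete the square.

Finally, $r/(r+\tau)=\pi\sigma^2/(\pi\sigma^2+(1-\pi)\tau)$. Equating this with $F$ gives a linear equation in $\tau$ that does not hold identically. At $\bar p=\pi/(1-\pi)$, its only solution is $\tau=0$. ∎

## Conclusion

In a sufficiently large, balanced experiment with a linear conditional mean and at least three controls, the inadmissibility of least squares among unbiased estimators does not depend on Normality or homoscedasticity. Random assignment supplies both the symmetry that preserves the mean and the covariance that makes shrinkage useful. Independence of the errors is needed only to control one cubic remainder.

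Three limitations remain. The proof gives no practical value for $n_0$. The estimator averages over all permutations, and I have not shown that a simulated version retains uniform dominance. And the model has constant treatment effects, so it excludes noise whose distribution changes with the treatment.
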